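\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=(\alph*)}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{cond}[defi]{Condition}
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}

\title{Block maxima without a domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block maxima method fits a Generalised Extreme Value (GEV) distribution at a finite block-size, yet it is justified by assuming that normalised maxima converge. We develop its foundations without this assumption. For every distribution function $H$, we prove that the Kolmogorov distance from $H$ to the GEV laws and the point masses is equivalent, with explicit universal constants, to the largest change of type between $H$ and $H^r$, $1\le r\le2$. We deduce that the GEV family is asymptotically correct for the maxima of independent and identically distributed variables whenever any continuous, identifiable family with location, scale and one shape parameter in a compact interval is. We then characterise all distributions whose maxima are asymptotically GEV with a block-size dependent shape. This class is strictly larger than the union of the domains of attraction. Finally, we prove asymptotic normality of an empirical Bayes posterior based on $k$ maxima. For this we assume that the fitted shape stays in a compact subset of $(-1/2,\infty)$, that the prior is regular with compactly supported shape, and that the GEV approximation error is $O(k^{-1/2})$ in a weighted sense across block-sizes. In that regime, credible intervals for return levels have their nominal coverage, locally uniformly in the return period, if and only if the error at the block-size in use is $o(k^{-1/2})$.
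\end{abstract}

\section{Introduction}

The Block Maxima (BM) method splits a sample into $k$ blocks of size $m$ and fits a Generalised Extreme Value (GEV) distribution to the $k$ maxima. Its standard justification is the extremal types theorem of \citet{ft28} and \citet{gn43}. If the observations are independent and identically distributed (iid) with distribution $F$, and if $F^m$ has a nondegenerate limit after affine normalisation, then the limit is a GEV law. One then says that $F$ is in a domain of attraction. The statistical theory that treats the GEV model as misspecified starts from this assumption, both for frequentist estimators \citep{fh15,do15,df19} and for posterior distributions \citep{pr22,cpr25}.

\citet{pr22} motivate their empirical Bayes theory by the fact that the block-size is finite in practice, so that users need to know when a GEV analysis can be trusted. Their paper suggests two questions.

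The first question concerns the model. Their location and scale parameters depend on the block-size, while their shape parameter is a limit. A fitted GEV law, however, adapts all three parameters to the block-size. For which $F$ does it become accurate? And if convergence is not assumed, is there still a reason to prefer the GEV family to another family with three parameters? Limits along subsequences give no guidance, since every distribution arises as such a limit \citep{gr76}.

The second question concerns inference. Their coverage theorem requires $\sqrt kA(m)\to0$, where $A$ measures the speed of convergence to the limit law. They also simulate Gamma data under a design that violates this requirement, and still find nearly nominal coverage. Which quantity actually decides whether credible intervals for return levels are valid?

Our first main contribution is an inequality that takes the place of the extremal types theorem (Theorem \ref{theo:ineq}). It holds for every distribution and every block-size. It says that the distance from $F^m$ to the GEV laws and the point masses is comparable, within universal constants, to the amount by which the type of $F^m$ changes when the block is lengthened by a factor of at most two.

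The second contribution answers the first question. Consider any continuous and identifiable family with a location, a scale and one shape parameter in a compact interval. If it approximates $F^m$ for large $m$, then so does the GEV family (Theorem \ref{theo:three}). The classical theorem, for continuous limits, is the case with no shape parameter. We also give necessary and sufficient conditions on $F$ for the GEV approximation to hold, allowing the shape to oscillate or diverge (Theorem \ref{theo:domain}).

The third contribution answers the second question (Theorem \ref{theo:bayes}). We prove a Bernstein--von Mises theorem that needs no limit law, no density and no second-order regular variation. It assumes a weighted $O(k^{-1/2})$ bound on the GEV approximation errors, a shape that stays in a compact subset of $(-1/2,\infty)$, and a regular prior with compactly supported shape. Under these assumptions, return level intervals have asymptotically exact coverage, locally uniformly in the return period, if and only if the \emph{best} GEV approximation to $F^m$ has error $o(k^{-1/2})$.

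Letting the shape depend on $m$ is the penultimate approximation of \citet{ft28}. Its accuracy was studied by \citet{co82}, \citet{sm87}, \citet{gh99} and \citet{ka00}, among others, and \citet{bd26} discuss it in connection with the choice of block-size. In that literature it serves to improve the rate of convergence inside a domain of attraction. Maxima that need not converge were studied by \citet{hr79} through stochastic compactness. Theorem \ref{theo:ineq} belongs to the stability theory of functional equations and characterisations that goes back to \citet{hy41}; see \citet{yy05} for the Weibull law. To our knowledge, neither an inequality that is uniform over all distributions and all shapes, nor Theorems \ref{theo:three} and \ref{theo:domain}, have appeared before.

Section \ref{sec:background} sets up the notation and the inferential procedure. Section \ref{sec:gev} treats the GEV approximation, Section \ref{sec:bayes} treats the posterior distribution, and Section \ref{sec:examples} gives examples. The proofs are in the Appendix.

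\section{Background}\label{sec:background}

\subsection{Setting and notation}

Let $\Lambda(z)=\exp(-e^{-z})$ and $Q_\gamma(z)=\int_0^ze^{\gamma v}\diff v$. For $\theta=(\gamma,\mu,\sigma)^\top\in\Real^2\times(0,\infty)$, the GEV distribution function $G_\theta$ is determined by
$$
G_\theta(q_\theta(z))=\Lambda(z),\qquad q_\theta(z):=\mu+\sigma Q_\gamma(z),\qquad z\in\Real .
$$
Its density is $g_\theta$. For a distribution function $H$ we put $\psi_H=-\log(-\log H)$, with values in $[-\infty,\infty]$, so that $H^r=\Lambda(\psi_H-\log r)$ for $r>0$. We write $\phi_\theta$ for $\psi_{G_\theta}$, which is the inverse of $q_\theta$. The left-continuous inverse of $H$ is $H^\leftarrow$.

Let $\|\cdot\|$ be the supremum norm. Two distributions have the same \emph{type} if they differ by an increasing affine change of variable. The distance between types is the pseudometric
$$
d(H,\tilde H)=\inf_{a>0,\,b\in\Real}\|H(a\cdot+b)-\tilde H\|.
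$$
By the convergence of types theorem, two continuous distribution functions at distance zero have the same type. We repeatedly use the elementary bounds
\begin{equation}\label{eq:lip}
\|H^r-H^{r'}\|\le|\log(r/r')|\quad(r,r'>0),\qquad
d(H^r,\tilde H^r)\le r\,d(H,\tilde H)\quad(r\ge1).
\end{equation}
By the first one, it makes no difference whether block-sizes tend to infinity through integers or through real numbers.

Three functionals of $H$ appear throughout:
$$
\delta(H)=\inf_\theta\|H-G_\theta\|,\qquad
\delta_0(H)=\sup_x\min\{H(x),1-H(x)\},\qquad
\tau(H)=\sup_{1\le r\le2}d(H^r,H).
$$
The \emph{GEV error} $\delta$ allows every real shape. The quantity $\delta_0$ is the Kolmogorov distance to the point masses. It equals $1/2$ when $H$ is continuous, so that always $\delta+\delta_0\ge1/2$. We call $\tau$ the \emph{drift}. For $H=F^m$, it is the largest change in the type of the block maximum as the block-size ranges from $m$ to $2m$.

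\subsection{Inference}\label{sec:inference}

Let $M_1,\dots,M_k$ be independent block maxima with distribution $F^m$, where $m=m_k$. The log-likelihood is $l_k(\theta)=\sum_i\log g_\theta(M_i)$. We use the empirical Bayes prior of \citet{pr22},
$$
\pi_k(\theta)=\pi_{\rm sh}(\gamma)\,
\pi_{\rm loc}\Big(\frac{\mu-\widehat\mu_k}{\widehat\sigma_k}\Big)\,
\pi_{\rm sc}\Big(\frac{\sigma}{\widehat\sigma_k}\Big)\,\frac1{\widehat\sigma_k^{2}},
$$
where $\pi_{\rm sh},\pi_{\rm loc},\pi_{\rm sc}$ are fixed probability densities and $\widehat\mu_k,\widehat\sigma_k$ are estimators. The posterior $\Psi_k$ has density proportional to $e^{l_k}\pi_k$. The posterior predictive distribution is $\widehat G_k=\int G_\theta\,\Psi_k(\diff\theta)$.

For $p\in(0,1)$, the return level with return period $1/p$ is $x_{m,p}=(F^m)^\leftarrow(1-p)$. Its credible interval $\mathcal C_{k,\alpha}(p)$ runs from the $\alpha/2$ to the $1-\alpha/2$ posterior quantile of $G_\theta^\leftarrow(1-p)$.

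Without a limit law there is no true tail index. We therefore centre the posterior at any $\theta_k=(\gamma_k,\mu_k,\sigma_k)^\top$ such that
\begin{equation}\label{eq:best}
\|F^m-G_{\theta_k}\|\le\delta(F^m)+1/k,
\end{equation}
and use the coordinates $r_k(\theta)=(\gamma-\gamma_k,\,(\mu-\mu_k)/\sigma_k,\,\sigma/\sigma_k-1)^\top$. In these coordinates, $I_k$ denotes the Fisher information of one GEV observation at $\theta_k$, and $S_k$ denotes $k^{-1/2}$ times the gradient of $l_k$ at $\theta_k$.

\section{Theory for the GEV approximation}\label{sec:gev}

\subsection{Fixed block-size: an extremal types inequality}

The distributions with zero drift are the GEV laws and the point masses. Our first result shows that the drift measures the distance to this set.

\begin{theo}\label{theo:ineq}
For every distribution function $H$ on $\Real$,
$$
\tfrac13\,\tau(H)\ \le\ \min\{\delta(H),\delta_0(H)\}\ \le\ 200\,\tau(H).
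$$
If $\tau(H)<1/400$, the constant $200$ can be replaced by $34$.
\end{theo}

Thus, unless the block maximum is nearly degenerate, the GEV model is accurate exactly when the type of the maximum is insensitive to the block-size. What matters is how slowly the type moves, whether or not it is near a limit. Since the bound is two-sided, the linear dependence on $\tau$ is optimal. We have not tried to optimise the constants.

A compactness argument is not available here, because the set of GEV types is not compact and $H$ is arbitrary. The proof uses instead the fact that conjugate affine maps have parallel graphs. We also note that $\delta(H)=0$ only when $H$ is a GEV law, since $H$ is then continuous with zero drift.

\subsection{Competing families with three parameters}

\begin{defi}\label{def:family}
A \emph{three-parameter family} is a set
$$
\cH=\{H_u((\cdot-\mu)/\sigma):u\in[0,1],\ \mu\in\Real,\ \sigma>0\},
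$$
where the $H_u$ are continuous distribution functions of distinct types and $u\mapsto H_u$ is continuous in $\|\cdot\|$. Its approximation error is $\delta_\cH(H)=\min_ud(H,H_u)$.
\end{defi}

Examples are the generalised logistic, three-parameter lognormal and Pearson type III families of flood frequency analysis, with the shape restricted to any compact interval. The family may also be designed with full knowledge of $F$.

\begin{theo}\label{theo:three}
Let $\cH$ be a three-parameter family and let $F$ be any distribution function.
\begin{enumerate}
\item For each $\eta>0$ there are $\epsilon>0$ and $N<\infty$, depending only on $\cH$ and $\eta$, such that the following holds. If $\delta_\cH(F^t)\le\epsilon$ for all $t$ in an interval $\mathcal T\subset(0,\infty)$, then
$$
\int_{\mathcal T}\ind\{\delta(F^t)>\eta\}\,\frac{\diff t}{t}\le N .
$$
\item If $\delta_\cH(F^m)\to0$ as $m\to\infty$, then $\delta(F^m)\to0$.
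\item Suppose that $d(H_u,H_v)\le K\,d(H_u,H_w)$ whenever $v$ lies between $u$ and $w$. Then, for an absolute constant $C$,
$$
\limsup_{m\to\infty}\delta(F^m)\le CK^2\limsup_{m\to\infty}\delta_\cH(F^m).
$$
\end{enumerate}
\end{theo}

Part (b) justifies the GEV model with no assumption on $F$: if the GEV family fails asymptotically, then every family in Definition \ref{def:family} fails too. Part (c) makes this quantitative. Its hypothesis holds, for instance, when $d(H_u,H_v)/|u-v|$ is bounded away from zero and infinity.

Part (a) concerns finite ranges of block-sizes. Suppose that $\cH$ contains no GEV law, as is the case for the generalised logistic and lognormal families. Then $\min_u\delta(H_u)>0$. Applying (a) with $\eta$ equal to half this minimum, we obtain $\epsilon>0$ and $N$ such that, whatever $F$ is, $\cH$ cannot fit within $\epsilon$ throughout a range $[t,t']$ with $t'/t>e^N$.

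The compact interval in Definition \ref{def:family} cannot be replaced by a circle. For the max-semistable law $F(x)=\Lambda(x+\frac12\sin x)$, the type of $F^t$ is periodic in $\log t$. These types form a closed loop that fits $F^t$ exactly, whereas $\delta(F^t)$ is periodic and positive. Section \ref{sec:examples} shows that a half-line is not allowed either.

\subsection{The penultimate domain}

We say that $F$ is in the \emph{penultimate domain} if $\delta(F^m)\to0$. The next result is the counterpart, for this domain, of the characterisations of \citet{gn43} and \citet{bh72}.

\begin{theo}\label{theo:domain}
For any distribution function $F$ the following are equivalent.
\begin{enumerate}
\item $\delta(F^m)\to0$ as $m\to\infty$.
\item $F$ has no atom at its upper endpoint, $d(F^{2m},F^m)\to0$ and $d(F^{3m},F^m)\to0$.
\item There is a three times continuously differentiable function $q$ on a half-line $[s_0,\infty)$, with $q'>0$, such that, writing $\xi=q''/q'$,
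\begin{equation}\label{eq:mises}
\big|e^s\{1-F(q(s))\}-1\big|+\frac{|\xi'(s)|}{1+|\xi(s)|}\longrightarrow0,\qquad s\to\infty .
\end{equation}
\end{enumerate}
Moreover, for each $b>0$, we have $\delta(F^m)=O((\log m)^{-b})$ if and only if $q$ can be chosen so that the left-hand side of \eqref{eq:mises} is $O(s^{-b})$.
\end{theo}

The function $q$ is a smoothed tail quantile function, and $\xi(s)$ is the local shape at block-size $e^s$. The von Mises condition asks that $\xi$ converge. Condition \eqref{eq:mises} asks only that the derivative of $\operatorname{arsinh}\xi$ vanish at infinity. For smooth $F$ in a domain of attraction, the role of $\xi'$ in upper bounds is known \citep{sm87,gh99}. Theorem \ref{theo:domain} removes the domain of attraction, identifies the normalisation $1+|\xi|$ for unbounded shapes, and proves necessity without any smoothness of $F$.

\subsection{Stationary sequences}

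Let $F_m$ be the distribution function of the maximum of $m$ consecutive terms of a stationary, strongly mixing sequence with continuous marginals. \citet{djl15} prove that there is a continuous distribution function $\tilde F$ with $\|F_m-\tilde F^m\|\to0$. Our results impose no condition on $\tilde F$, so they give the following at once.

\begin{cor}
For every such sequence, $\delta(F_m)\to0$ if and only if $d(F_{2m},F_m)\to0$ and $d(F_{3m},F_m)\to0$. Parts (b) and (c) of Theorem \ref{theo:three} hold with $F_m$ in place of $F^m$.
\end{cor}

\section{Theory for empirical Bayes inference}\label{sec:bayes}

We return to the independent maxima of Section \ref{sec:inference} and let $k\to\infty$. The distribution $F$ may depend on $k$, and $m$ need not diverge. Our assumption on the data involves only the GEV error and the fitted shape.

\begin{cond}\label{cond:data}
There are $\kappa\in(0,1/2)$ and $B\ge1$ such that, for all large $k$, we have $-\kappa\le\gamma_k\le B$ and
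$$
\sqrt k\,\delta(F^{mr})\le B\max(r^\kappa,r^{-B})\qquad\text{for all }r>0.
$$
\end{cond}

At $r=1$, the bound says that some GEV law is within $O(k^{-1/2})$ of $F^m$, which is necessary for any GEV fit to be $\sqrt k$-consistent. At other block-sizes the error may be polynomially larger.

Condition \ref{cond:data} follows from assumptions (a) and (b) in Theorem 3.1 of \citet{pr22} when the tail index exceeds $-1/2$. Those assumptions are a second-order von Mises condition, with $|A|$ regularly varying of index $\rho\le0$, and convergence of $\sqrt kA(m)$. They give $\delta(F^t)=O(|A(t)|)$ \citep{hr96}. Potter's bounds then settle the range $mr\ge t_0$, for a large fixed $t_0$, and the estimate $\sqrt k=O(m^{1-\rho})$ settles the rest. Their bound on the density ratio is not needed.

\begin{cond}\label{cond:prior}
The density $\pi_{\rm sh}$ has compact support in $(-1,\infty)$, and is positive and continuous at each limit point of $(\gamma_k)$. The densities $\pi_{\rm loc}$ and $\pi_{\rm sc}$ are positive and continuous at $0$ and at $1$, respectively. Moreover, $(\widehat\mu_k-\mu_k)/\sigma_k=o_p(1)$ and $\widehat\sigma_k/\sigma_k=1+o_p(1)$.
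\end{cond}

Suitable estimators always exist under Condition \ref{cond:data}. Indeed, $\theta$ is a continuous function of $q_\theta(-1),q_\theta(0),q_\theta(1)$, so one can match three empirical quantiles. Compact support of $\pi_{\rm sh}$ is a restriction that \citet{pr22} do not impose.

\begin{theo}\label{theo:bayes}
Assume Conditions \ref{cond:data} and \ref{cond:prior}. Then, as $k\to\infty$:
\begin{enumerate}
\item $S_k$ and $\Psi_k$ are well defined with probability tending to one, $S_k=O_p(1)$, and
$$
\sup_{E}\big|\Psi_k\{\theta:\sqrt k\,r_k(\theta)\in E\}-\mathcal N(E;I_k^{-1}S_k,I_k^{-1})\big|=o_p(1),
$$
where $E$ ranges over the Borel subsets of $\Real^3$ and $\mathcal N$ is the normal law with the given mean and covariance.
\item $\|\widehat G_k-F^m\|=O_p(k^{-1/2})$.
\item For any fixed $\alpha\in(0,1)$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Prob\{x_{m,p}\in\mathcal C_{k,\alpha}(p)\}\to1-\alpha$, uniformly for $p$ in compact subsets of $(0,1)$;
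\item $\sqrt k\,\delta(F^m)\to0$;
\item $\sqrt k\,\tau(F^m)\to0$.
\end{enumerate}
\end{enumerate}
\end{theo}

In this regime, part (c) says when the blocks are long enough. Lengthening them by a factor of up to two must change the type of the maximum by an amount that is negligible against the sampling error. The distance to a limit law plays no role. Part (b) is stated in Kolmogorov distance because $F$ may be discrete, in which case convergence in total variation fails.

\section{Examples}\label{sec:examples}

We use two consequences of \eqref{eq:mises}. First, if $F$ is in the domain of attraction with index $\gamma$, then $\{q(s+1)-q(s)\}/\{q(s)-q(s-1)\}\to e^\gamma$. By the mean value theorem, the logarithm of this ratio is a value of $\xi$ on $[s-1,s+1]$, so $\xi(s)\to\gamma$.

Second, suppose that \eqref{eq:mises} holds at rate $s^{-b}$, that $\xi$ eventually stays in a compact subset of $(-1/2,\infty)$, and that $\sqrt k=O((\log m)^b)$. Comparing three quantiles gives $\gamma_k-\xi(\log m)\to0$. Condition \ref{cond:data} then follows by treating $r\ge m^{-1/2}$ and $r<m^{-1/2}$ separately. Hence return level intervals have nominal coverage whenever $k=o((\log m)^{2b})$.

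\paragraph{Gamma and normal data.} Define $q$ by $1-F(q(s))=e^{-s}$ and let $\mathsf M=(1-F)/F'$. Then $\xi=\mathsf M'(q)$ and $\xi'=\mathsf M(q)\mathsf M''(q)$. For the Gamma law with shape $a\ne1$ and unit rate, $\mathsf M(x)=\int_0^\infty(1+u/x)^{a-1}e^{-u}\diff u$. Thus $\xi$ has order $s^{-2}$ and $\xi'=O(s^{-3})$. Coverage is nominal for $k=o(\log^6m)$, whereas $\sqrt kA(m)\to0$ requires $k=o(\log^4m)$. For the normal law, the corresponding ranges are $k=o(\log^4m)$ and $k=o(\log^2m)$. So coverage can be nominal even when $\sqrt k|A(m)|\to\infty$. This agrees qualitatively with the Gamma experiment of \citet{pr22}, although their rule $k=m/\sqrt{\log m}$ eventually leaves our range as well.

\paragraph{An oscillating shape.} Take $\xi(s)=\frac13\sin(\log s)$ for $s\ge1$, solve $q''=\xi q'$ with $q'>0$, and let $1-F(q(s))=e^{-s}$. This $F$ is in no domain of attraction, and its fitted shape changes sign infinitely often. Nevertheless $\delta(F^m)=O(1/\log m)$, and coverage is nominal for $k=o(\log^2m)$.

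\paragraph{Super-heavy tails.} Let $1-F(x)=\exp\{-(\log x)^a\}$ for $x>1$, with $0<a<1$. No moment of positive order is finite, and $F$ is in no domain of attraction. With $q(s)=\exp(s^{1/a})$ we find $\xi\to\infty$ and $\xi'/\xi=O(1/s)$. Hence $\delta(F^m)=O(1/\log m)$. Here Theorem \ref{theo:domain} applies, but Theorem \ref{theo:bayes} does not.

On the other hand, \eqref{eq:mises} forces $1+|\xi(s)|=e^{o(s)}$, and so $\log(1+|q(s)|)\le e^{o(s)}$. Therefore $F(x)=\exp(-1/\log x)$, $x>1$, is outside the penultimate domain. Its powers $F^t$, $t\ge1$, have distinct types, because $1-F^t(ax+b)\sim t/\log x$. They form a family indexed by a half-line for which the conclusion of Theorem \ref{theo:three}(b) fails.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{theo:ineq}}

If $G$ is a GEV law or a point mass, then $G^r$ has the type of $G$. For $1\le r\le2$ this gives $d(H^r,H)\le\|H^r-G^r\|+\|G-H\|\le3\|H-G\|$, which proves the lower bound.

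Since $\delta_0\le1/2$, the upper bound is trivial when $\tau(H)\ge1/400$. We therefore take $\tau(H)<\epsilon\le1/400$ and show that $\min\{\delta(H),\delta_0(H)\}\le34\epsilon$. Write $\ell=\log2$ and $\psi=\psi_H$. For each $h\in[0,\ell]$ there is an increasing affine map $L_h$ with
\begin{equation}\label{eq:a1}
|\Lambda(\psi(L_hx)-h)-\Lambda(\psi(x))|\le\epsilon,\qquad x\in\Real.
\end{equation}
For $L:=L_\ell$ this reads
\begin{equation}\label{eq:a2}
|H(Lx)^2-H(x)|\le\epsilon,\qquad x\in\Real.
\end{equation}

\emph{Step 1: the nearly degenerate case.} Suppose that $H$ takes no value in $[0.25,0.55]$. Let $u$ be the supremum of its values below this interval and $v$ the infimum of its values above it. Since $0.55^2-0.25>\epsilon$, inequality \eqref{eq:a2} forces $H(x)$ and $H(Lx)$ to lie on the same side of the interval. As $L$ is a bijection, it follows that $u\le u^2+\epsilon$ and $v\le v^2+\epsilon$. Hence $\delta_0(H)\le\max(u,1-v)\le2\epsilon$.

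From now on we fix $x_0$ with $H(x_0)\in[0.25,0.55]$. Then $z_0:=\psi(x_0)\in[-0.33,0.52]$.

\emph{Step 2: a candidate GEV law.} Put $\eta=10\epsilon\le1/40$. Since $\Lambda'\ge1/10$ on $[-1.2,2.1]$, inequality \eqref{eq:a1} gives
\begin{equation}\label{eq:a3}
|\psi(L_hx)-\psi(x)-h|\le\eta\quad\text{if $\psi(x)$ or $\psi(L_hx)-h$ lies in }[-1.1,2].
\end{equation}
In particular $x_1:=Lx_0>x_0$. Write the slope of $L$ as $2^\gamma$. Let $q(t)=x_0+\sigma Q_\gamma(t)$, with $\sigma>0$ chosen so that $q(\ell)=x_1$. The affine maps $P_tx=q(t)+e^{\gamma t}(x-x_0)$ satisfy
$$
P_tq(u)=q(u+t),\qquad P_\ell=L.
$$
Let $G$ be the GEV law with $G(q(u))=\Lambda(z_0+u)$. The map $L$ is increasing and sends $q(\Real)$ onto itself, so $G(Lx)^2=G(x)$ for all real $x$.

The function $f(u)=\psi(q(u))-z_0$ is nondecreasing, with $f(0)=0$. By \eqref{eq:a3}, $|f(j\ell)-j\ell|\le|j|\eta$ for $j=-1,1,2$. Thus $\psi\circ q$ maps $[-\ell,2\ell]$ into $[-1.1,2]$, and
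\begin{equation}\label{eq:a4}
|f(u+\ell)-f(u)-\ell|\le\eta,\qquad-\ell\le u\le2\ell.
\end{equation}

\emph{Step 3: the centre of the distribution.} Fix $h\in[0,\ell]$. The number $\psi(L_hx_0)-z_0$ is within $\eta$ of $h$, so it lies strictly between $f(-\ell)$ and $f(2\ell)$. Hence $L_hx_0=q(t)$ for some $t\in(-\ell,2\ell)$, and $|f(t)-h|\le\eta$.

The maps $L_h$ and $LL_hL^{-1}$ have the same slope. The map $P_t$ agrees with the first at $x_0$. It agrees with the second at $x_1$, because $P_tx_1=q(t+\ell)=LL_hx_0$. Consequently,
$$
P_tx\ \text{ lies between }\ L_hx\ \text{ and }\ LL_hL^{-1}x\qquad\text{for all }x\in[x_0,x_1].
$$
For such $x$, the values of $\psi$ at $x$, $L^{-1}x$ and $L_hL^{-1}x$ lie in $[z_0-\ell-2\eta,z_0+\ell+\eta]\subset[-1.1,2]$. By \eqref{eq:a3}, both $\psi(L_hx)$ and $\psi(LL_hL^{-1}x)$ are within $3\eta$ of $\psi(x)+h$. Monotonicity of $\psi$ gives the same for $\psi(P_tx)$, that is,
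$$
|f(u+t)-f(u)-h|\le3\eta,\qquad0\le u\le\ell.
$$
We insert this and \eqref{eq:a4} into the identity
$$
\int_0^\ell\{f(u+t)-f(u)\}\,\diff u=\int_0^t\{f(u+\ell)-f(u)\}\,\diff u .
$$
The result is $\ell|t-h|\le3\eta\ell+\eta|t|$, so $|t-h|\le5\eta$. Therefore $f(h-5\eta)\le h+\eta$ and $f(h+5\eta)\ge h-\eta$ for every $h\in[0,\ell]$. Using \eqref{eq:a4} at most twice, we get $|f(u)-u|\le8\eta$ on $[-\ell,2\ell]$. Since $\Lambda'\le1/e$,
$$
|H-G|\le30\epsilon\qquad\text{on }[q(-\ell),q(2\ell)].
$$

\emph{Step 4: the tails.} Let $D=\|H-G\|$. By \eqref{eq:a2},
$$
\big|(H-G)(x)-(H+G)(Lx)\cdot(H-G)(Lx)\big|\le\epsilon,\qquad x\in\Real.
$$
On $[q(2\ell),\infty)$ we have $H+G\ge2\cdot0.25^{1/4}-30\epsilon>4/3$. Hence $|H-G|\le\frac34(\epsilon+D)$ there. If $x\in[q(-2\ell),q(-\ell)]$, then $(H+G)(Lx)\le1.1$, so $|H-G|(x)\le34\epsilon$. If $x\le q(-2\ell)$, then $(H+G)(Lx)\le2\cdot0.55^2+30\epsilon<3/4$, so $|H-G|(x)\le\epsilon+\frac34D$. Altogether $D\le\max(34\epsilon,\epsilon+\frac34D)$, which gives $D\le34\epsilon$. \qed

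\subsection{Proof of Theorem \ref{theo:three}}

The guiding idea comes from dynamical systems: a flow on an interval is chain recurrent only at its fixed points; see \citet{bh96} for chain recurrence of limit sets. We give a direct quantitative argument. Define
$$
\Omega(r)=\sup\{d(H_u,H_v):\ v\text{ between }u\text{ and }w,\ d(H_u,H_w)\le r\}.
$$
The function $(u,w)\mapsto d(H_u,H_w)$ is continuous on $[0,1]^2$ and vanishes only on the diagonal. Hence $\Omega(r)\to0$ as $r\to0$.

Let $0<\epsilon\le1/4$ and write $X(s)=F^{e^s}$. Suppose that $\delta_\cH(X(s))\le\epsilon$ on an interval $\mathcal S$. Let $\mathcal S'$ be $\mathcal S$ with a segment of length $2$ removed at each finite end. At the points of $\mathcal S\cap\epsilon\mathbb Z$, choose $u(s)$ with $d(X(s),H_{u(s)})\le\epsilon$, and interpolate $u$ linearly. By \eqref{eq:lip}, the types chosen at neighbouring points are within $3\epsilon$ of each other. Wherever $u$ is defined, we therefore have
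$$
d(X(s),H_{u(s)})\le\epsilon_1:=2\epsilon+\Omega(3\epsilon).
$$
Fix $h\in(0,\log2]$ and a closed interval $U\subset[0,1]$ such that $d(H_v,H_w)\le\epsilon_1$ for $v,w\in U$. Put
$$
E=\{s\in\mathcal S':u(s)\in U\},\qquad
\varrho(s)=d(X(s),X(s+h)),\qquad
\varrho_*=13\epsilon_1+\Omega(8\epsilon_1).
$$
We claim that \emph{if $\varrho>\varrho_*$ at some point of $E$, then $E$ has Lebesgue measure at most $h$.}

For $s,s'\in E$ we have $d(X(s),X(s'))\le3\epsilon_1$. By \eqref{eq:lip}, $d(X(s+h),X(s'+h))\le6\epsilon_1$. The hypothesis of the claim thus gives
\begin{equation}\label{eq:b1}
\varrho(s)>4\epsilon_1+\Omega(8\epsilon_1)\qquad\text{for every }s\in E.
\end{equation}
For $s,s'\in E$ and $v\in U$, it follows that
$$
d(H_{u(s+h)},H_{u(s'+h)})\le8\epsilon_1,\qquad
d(H_{u(s+h)},H_v)\ge\varrho(s)-3\epsilon_1>\Omega(8\epsilon_1).
$$
By the definition of $\Omega$, the points $u(s+h)$, $s\in E$, all lie strictly on one side of $U$. By symmetry we may assume that they exceed $b:=\max U$.

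Next, for $s\in E$,
\begin{equation}\label{eq:b2}
u(t+h)>u(t)\qquad\text{for all }t\in[s-h,s].
\end{equation}
Indeed, this holds at $t=s$. If it failed, continuity would give a $t\in[s-h,s]$ with $u(t+h)=u(t)$. Then $\varrho(t)\le2\epsilon_1$, so $\varrho(s)\le4\epsilon_1$ by \eqref{eq:lip}, contrary to \eqref{eq:b1}.

Now let $t,t+h\in\mathcal S'$ with $u(t)>b$. If $u(t+h)\le b$, then $u(s)=b$ for some $s\in(t,t+h]$. This $s$ is in $E$, which contradicts \eqref{eq:b2}. So $u(t+h)>b$. By induction, $s\in E$ implies $s+jh\notin E$ for all integers $j\ge1$. Thus $E$ meets each residue class modulo $h$ at most once, and the claim follows.

Cover $[0,1]$ by $N_1$ intervals $U$ as above, and let $h$ range over an $\epsilon$-net of $[0,\log2]$ consisting of $N_2$ positive points. These numbers depend only on $\cH$ and $\epsilon$. By the claim and \eqref{eq:lip}, $\tau(X(s))\le\varrho_*+\epsilon$ for all $s\in\mathcal S$ outside a set of measure at most $N:=4+N_1N_2$. Since the $H_u$ are continuous, $\delta_0(X(s))\ge1/2-\epsilon\ge1/4$. Theorem \ref{theo:ineq} now gives
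\begin{equation}\label{eq:b3}
\delta(X(s))\le800(\varrho_*+\epsilon)
\end{equation}
outside that set. The right-hand side tends to zero with $\epsilon$, which proves (a).

The function $s\mapsto\delta(X(s))$ is Lipschitz. When $\mathcal S$ is unbounded above, the bound \eqref{eq:b3} therefore also holds for its limit superior as $s\to\infty$. This proves (b). In (c) we have $K\ge1$ and $\Omega(r)\le Kr$, so $\varrho_*\le105K^2\epsilon$. Let $\epsilon$ decrease to $\limsup\delta_\cH(F^m)$. If that number is at least $1/4$, the assertion is trivial. \qed

\subsection{Proof of Theorem \ref{theo:domain}}

In the next two lemmas, $c$, $C$ and the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on any shape parameter. The first lemma joins GEV fits at successive block-sizes into one smooth function.

\begin{lem}\label{lem:glue}
Let $H$ be a distribution function and $J$ a nondegenerate closed interval whose finite endpoints are integers. For each integer $j\in J$, let $G_j$ be a GEV law with $\|H^{e^j}-G_j\|\le\epsilon_j$, where $0<\epsilon_j\le c$. Put $q_j(z)=G_j^\leftarrow(\Lambda(z-j))$. Then there is a smooth function $q$ on $J$, with $q'>0$ and $q=q_j$ near each $j$, such that $\xi=q''/q'$ satisfies
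$$
|\psi_H(q(z))-z|+\frac{|\xi'(z)|}{1+|\xi(z)|}\le C(\epsilon_j+\epsilon_{j+1}),\qquad z\in[j,j+1]\subset J.
$$
\end{lem}

\begin{proof}
Let $\gamma_j$ be the shape of $G_j$, so that $q_j''/q_j'=\gamma_j$. For small $c$, the hypothesis gives $\psi_H(q_j(z))=z+O(\epsilon_j)$ when $|z-j|\le4$. Fix $j$ and put $\epsilon=\epsilon_j+\epsilon_{j+1}$. Since $\psi_H$ is monotone, $q_{j+1}(z)$ lies between $q_j(z-C\epsilon)$ and $q_j(z+C\epsilon)$ for $z\in[j-2,j+3]$. On this interval $T=q_j^{-1}\circ q_{j+1}$ is therefore well defined and smooth, with $T'>0$ and $T(z)=z+O(\epsilon)$.

Logarithmic differentiation of $q_j'(T)T'=q_{j+1}'$ shows that $w=1/T'$ satisfies
$$
w'=\gamma_j-\gamma_{j+1}w,\qquad w''=-\gamma_{j+1}w'.
$$
So $w'$ has constant sign and $T'$ is monotone. Hence $T'(z)$ lies between $T(z)-T(z-1)$ and $T(z+1)-T(z)$, and $w=1+O(\epsilon)$ on $[j-1,j+2]$. For $z\in[j,j+1]$, the second differential equation gives
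$$
w(z+1)-w(z-1)=2w'(z)\,\frac{\sinh\gamma_{j+1}}{\gamma_{j+1}} .
$$
Since $2\sinh\gamma/\gamma\ge2+\gamma^2/3\ge1+|\gamma|$, we obtain $|w'(z)|+|w''(z)|=O(\epsilon)$. Thus $T(z)-z$ and its first three derivatives are $O(\epsilon)$ on $[j,j+1]$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[j,j+1]$ set
$$
U(z)=z+\chi(z-j)\{T(z)-z\},\qquad q=q_j\circ U.
$$
Then $q=q_j$ near $j$ and $q=q_{j+1}$ near $j+1$, so the pieces join smoothly. The function $U(z)-z$ and its first three derivatives are $O(\epsilon)$. This gives $q'>0$ and $\psi_H(q(z))=z+O(\epsilon)$. Finally, $\xi=\gamma_jU'+U''/U'$, so $1+|\xi|\ge(1+|\gamma_j|)/2$ and $|\xi'|\le C\epsilon(1+|\gamma_j|)$.
\end{proof}

\begin{lem}\label{lem:direct}
Let $H$ be a distribution function, $0<\eta\le c$ and $R=\log(1/\eta)$. Suppose that $q$ is three times continuously differentiable on $[-3R,3R]$, with $q'>0$, and that on this interval $|\psi_H(q(z))-z|\le\eta$ and $|\xi'|\le\eta(1+|\xi|)$, where $\xi=q''/q'$. Then $\delta(H)\le C\eta$.
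\end{lem}

\begin{proof}
After an affine change, $q(0)=0$ and $q'(0)=1$. Put $\gamma=\xi(0)$. Since $\eta R$ is small, Gronwall's inequality gives $1+|\xi|\le2(1+|\gamma|)$. Integrating twice,
\begin{equation}\label{eq:c1}
|\log q'(v)-\gamma v|\le\eta(1+|\gamma|)v^2,\qquad|v|\le3R.
\end{equation}
It suffices to find $\theta$ such that
\begin{equation}\label{eq:c2}
|\phi_\theta(q(z))-z|\le C\eta(1+|z|^3)e^{|z|/2},\qquad|z|\le R.
\end{equation}
Indeed, the right-hand side is at most one for small $c$, and $\Lambda'(z)\le Ce^{-|z|}$. So $G_\theta(q(z))$ and $H(q(z))$ are both within $C\eta$ of $\Lambda(z)$ for $|z|\le R$. Monotonicity extends the bound on $H-G_\theta$ to the whole line, because $\Lambda(-R)+1-\Lambda(R)\le2\eta$.

If $|\gamma|\le1/2$, then \eqref{eq:c1} gives $|q(z)-Q_\gamma(z)|\le C\eta|z|^3e^{|z|/2}Q_\gamma'(z)$ for $|z|\le R$. This implies \eqref{eq:c2} with $\theta=(\gamma,0,1)^\top$.

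If $\gamma>1/2$ and $|z|\le R$, substitute $v=z-y/\gamma$ to get
$$
q(z)-q(-3R)=\frac{e^{\gamma z}}\gamma\int_0^{\gamma(z+3R)}e^{-y+\zeta(y)}\,\diff y,\qquad
|\zeta(y)|\le6\eta\gamma z^2+6\eta y^2/\gamma .
$$
On the range of integration, $6\eta y^2/\gamma\le\min(12\eta y^2,y/2)$ for small $c$. The upper limit is at least $R$. Hence the integral equals $\exp\{O(\eta\gamma z^2+\eta)\}$. Choose $\theta$ with $q_\theta(z)=q(-3R)+e^{\gamma z}/\gamma$. Then $\phi_\theta(q(z))=z+O(\eta(1+z^2))$, which gives \eqref{eq:c2}.

If $\gamma<-1/2$, apply the preceding paragraph to $-q(-z)$. This reflection preserves the class of functions $q_\theta$, so \eqref{eq:c2} follows again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:domain}]
Assume (a). Then $\tau(F^t)\to0$ by Theorem \ref{theo:ineq}, which gives both limits in (b). An atom at the upper endpoint would imply $\delta_0(F^t)\to0$, contradicting $\delta+\delta_0\ge1/2$.

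Assume (b). The set of $h\in\Real$ such that $d(F^{te^h},F^t)\to0$ as $t\to\infty$ is an additive group. It contains $\log2$ and $\log3$, so it is dense. By \eqref{eq:lip}, the convergence holds uniformly for $h\in[0,\log2]$, that is, $\tau(F^t)\to0$. Theorem \ref{theo:ineq} gives $\min\{\delta(F^t),\delta_0(F^t)\}\to0$. Both functions are continuous in $t$ and their sum is at least $1/2$, so one of them tends to zero. With no atom at the upper endpoint, $F$ takes values in $(0,1)$ arbitrarily close to one. Thus $\delta_0(F^t)=1/2$ for arbitrarily large $t$, and (a) follows.

For the remaining assertions, note that $\psi_F(x)=-\log\{1-F(x)\}+O(1-F(x))$ as $F(x)\to1$. So the first term of \eqref{eq:mises} is $o(1)$, or $O(s^{-b})$, exactly when $\psi_F(q(s))-s$ is. Lemma \ref{lem:glue}, with $H=F$, $J=[j_0,\infty)$ and $\epsilon_j=\delta(F^{e^j})+e^{-j}$, shows that (a) implies (c), with the stated rate. For the converse, apply Lemma \ref{lem:direct} to $F^{e^s}$ and $q(s+\cdot)$ for large $s$. An arbitrary small fixed $\eta$ gives (a). A large multiple of $s^{-b}$ gives the rate, because then $R=O(\log s)$.
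\end{proof}

\subsection{Proof of Theorem \ref{theo:bayes}}

Step 1 turns Condition \ref{cond:data} into a bound on quantiles. Steps 2--4 follow the classical likelihood route, which for a fixed limiting shape was developed by \citet{bs17}, \citet{df19} and \citet{cpr25}. We use one published fact \citep{pw80,bs17}. For $\gamma>-1/2$, the GEV score has mean zero, and its covariance matrix is positive definite and equals minus the expected Hessian of the log-density.

After an affine change of the data and parameters, $\theta_k=(\gamma_k,0,1)^\top$. Let $H$ and $Y_1,\dots,Y_k$ be the transformed $F^m$ and maxima. Each assertion, including each implication in (c), can be checked along subsequences. We may thus assume $\theta_k\to\theta_*$. Constants may now depend on $\kappa$, $B$ and the prior.

\emph{Step 1: representation of the data.} Fix $\kappa_1\in(\kappa,1/2)$ and put
$$
\omega_0(z)=e^{\kappa z}+e^{-Bz},\qquad
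\omega(z)=e^{\kappa_1z}+e^{-(B+1)z},\qquad
W(z)=\omega(z)^2(1+|z|+e^{-z}).
$$
Each of these changes by a bounded factor under shifts of size at most one. If $Z\sim\Lambda$, then $W(Z)(1+e^{-Z})$ is integrable. Let
$$
J_k=\big[-\lceil\log\log k\rceil-1,\ \lceil\log k+\log\log k\rceil\big].
$$
Then $\Prob(Z\notin J_k)=o(1/k)$ and $\sup_{J_k}\omega=o(\sqrt k)$. Define $y_k(z)=H^\leftarrow(\Lambda(z))$ and $e_k(z)=\phi_{\theta_k}(y_k(z))-z$. We claim that
\begin{equation}\label{eq:d1}
|e_k(z)|\le Ck^{-1/2}\omega(z),\qquad z\in J_k.
\end{equation}

Apply Lemma \ref{lem:glue} on $J_k$ enlarged by one at each end, with $\epsilon_j=2Bk^{-1/2}\omega_0(j)$ and $G_0=G_{\theta_k}$. The resulting $q$ equals $Q_{\gamma_k}$ near zero, and $|\xi'|\le Ck^{-1/2}\omega_0(1+|\xi|)$. The integral of $k^{-1/2}\omega_0$ over this interval tends to zero, so $\xi$ is uniformly bounded. Two integrations give $|\log q'(z)-\gamma_kz|\le Ck^{-1/2}\omega_0(z)=o(1)$. Since $-\kappa\le\gamma_k\le B$, a third gives
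$$
\frac{|q(z)-Q_{\gamma_k}(z)|}{Q_{\gamma_k}'(z)}
\le\frac C{\sqrt k}\Big|\int_0^ze^{\gamma_k(v-z)}\omega_0(v)\,\diff v\Big|
\le\frac{C|z|\,\omega_0(z)}{\sqrt k}\le\frac{C\omega(z)}{\sqrt k}.
$$
Hence $|\phi_{\theta_k}(q(z))-z|\le Ck^{-1/2}\omega(z)$. The bound on $\psi_H\circ q$ in Lemma \ref{lem:glue} places $y_k(z)$ between the two points $q(z\pm Ck^{-1/2}\omega_0(z))$. This proves \eqref{eq:d1}.

We may write $Y_i=y_k(Z_i)$, with $Z_i$ iid from $\Lambda$. We work on the event that all $Z_i$ lie in $J_k$, whose probability tends to one. On it, $Y_i=Q_{\gamma_k}(Z_i')$ with $Z_i'=Z_i+e_k(Z_i)$, and $\max_i|Z_i'-Z_i|=o(1)$.

\emph{Step 2: the likelihood near $\theta_k$.} Let $|\theta-\theta_k|\le h_0:=(\kappa_1-\kappa)/2$. When $T=\phi_\theta(y)$ is finite,
$$
\log g_\theta(y)=-\log\sigma-(1+\gamma)T-e^{-T},\qquad\nabla_\theta T=-v_\theta(T),
$$
where
$$
v_\theta(T)=\Big(\int_0^T(T-u)e^{-\gamma u}\diff u,\ \ \frac{e^{-\gamma T}}\sigma,\ \ \frac1\sigma\int_0^Te^{-\gamma u}\diff u\Big)^\top .
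$$
The vector $v_\theta(T)$ and its first derivatives in $(T,\theta)$ are bounded by $C\omega(T)$. Consequently, the score and its derivative in $T$ are bounded by $C\omega(T)(1+e^{-T})$, and the Hessian of $\log g_\theta(y)$ in $\theta$ is bounded by $CW(T)$.

Let $\dot l(z)$ and $\ddot l(z)$ be the score and Hessian at $\theta_k$, evaluated at $y=Q_{\gamma_k}(z)$. For $|h|\le h_0$ define
$$
\mathcal R(h,z)=\log g_{\theta_k+h}(y)-\log g_{\theta_k}(y)-h^\top\dot l(z)-\tfrac12h^\top\ddot l(z)h .
$$
Suppose that $|h|\omega(z)\le c$, with $c$ small. Along the segment from $\theta_k$ to $\theta_k+h$, the value of $T$ moves at speed at most $C|h|\omega(z)$ while $|T-z|\le1$. It therefore stays within one of $z$, and Taylor's theorem gives $|\mathcal R(h,z)|\le C|h|^2W(z)$.

Suppose instead that $|h|\omega(z)>c$. The density $g_{\theta_k+h}$ is uniformly bounded, so the difference of log-densities is at most $C(1+|z|+e^{-z})\le C|h|^2W(z)$. The linear and quadratic terms are also bounded by $C|h|^2W(z)$. In both cases we obtain the one-sided bound
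$$
\mathcal R(h,z)\le C|h|^2W(z),
$$
even if $y$ is outside the support of $G_{\theta_k+h}$. Moreover, $\mathcal R(h,z)=o(|h|^2)$ as $h\to0$, uniformly in $k$ and in $z$ on compact sets.

By continuity and domination, $I_k$ converges to the information matrix $I$ at $\theta_*$, and $k^{-1}\sum_i\ddot l(Z_i')\to-I$ in probability. Also $N_k:=k^{-1/2}\sum_i\dot l(Z_i)$ converges in distribution to $\mathcal N(0,I)$, because the scores are centred and converge in $L^2(\Lambda)$. By \eqref{eq:d1}, the functions
$$
f_k(z)=\sqrt k\,\{\dot l(z+e_k(z))-\dot l(z)\}\ind\{z\in J_k\}
$$
are bounded by $CW$. The weak law of large numbers under an integrable envelope gives
\begin{equation}\label{eq:d2}
S_k=N_k+b_k+o_p(1),\qquad b_k:=\Exp f_k(Z)=O(1).
\end{equation}

Split $\sum_i\mathcal R(h,Z_i')$ according to whether $|Z_i|\le R$. The average of $W(Z_i)\ind\{|Z_i|>R\}$ converges to a limit that vanishes as $R\to\infty$. For $h=O(k^{-1/2})$ the two-sided bound on $\mathcal R$ applies to every $i$, since $\sup_{J_k}\omega=o(\sqrt k)$. Thus, uniformly for bounded $u$,
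\begin{equation}\label{eq:d3}
l_k(\theta_k+u/\sqrt k)-l_k(\theta_k)=u^\top S_k-\tfrac12u^\top Iu+o_p(1).
\end{equation}
Now use the one-sided bound, choosing first $R$ large and then $h_1>0$ small. For some $c>0$, with probability tending to one,
\begin{equation}\label{eq:d4}
l_k(\theta_k+u/\sqrt k)-l_k(\theta_k)\le u^\top S_k-c|u|^2\qquad\text{for all }|u|\le h_1\sqrt k.
\end{equation}

\emph{Step 3: the likelihood away from $\theta_k$.} We show that for each $h_1>0$ there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:d5}
l_k(\theta)-l_k(\theta_k)\le-ck\qquad\text{whenever }|\theta-\theta_k|\ge h_1,\ \gamma\in\operatorname{supp}\pi_{\rm sh}.
\end{equation}
The argument is that of \citet{wa49}. Let $Y\sim G_{\theta_*}$. The empirical distribution function of the $Y_i$ converges uniformly to $G_{\theta_*}$ in probability. By Step 1, $k^{-1}l_k(\theta_k)\to\Exp\log g_{\theta_*}(Y)$ in probability.

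We have $1+|Q_\gamma(T)|\le(1+|T|)\max(1,e^{\gamma T})$. Together with the formula for $\log g_\theta$, this gives an $a>0$ such that, uniformly over the compact support of $\pi_{\rm sh}$,
$$
\log g_\theta(y)\le C-\log\sigma-(1+a)\log(1+|y-\mu|/\sigma).
$$
For some $r>0$, with probability tending to one, every interval of length $2r$ contains a fraction at most $a/(2+2a)$ of the $Y_i$. Then
$$
k^{-1}l_k(\theta)\le C-\log\sigma-(1+a/2)\log(1+r/\sigma),
$$
which tends to $-\infty$ as $\sigma\to0$ or $\sigma\to\infty$. For $\sigma$ in a compact subset of $(0,\infty)$, large $|\mu|$ is excluded in the same way, because half of the $Y_i$ lie in a fixed bounded interval.

It remains to treat a compact parameter set not containing $\theta_*$. On such a set, $\max\{\log g_\theta(y),-M\}$ is bounded and jointly continuous in $(\theta,y)$. Its empirical mean therefore converges in probability to its expectation, uniformly in $\theta$. By compactness, the maximum of these expectations decreases to $\max_\theta\Exp\log g_\theta(Y)$ as $M\to\infty$. The latter maximum is attained, and it is strictly below $\Exp\log g_{\theta_*}(Y)$ by Jensen's inequality and identifiability. This proves \eqref{eq:d5}.

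\emph{Step 4: parts (a) and (b).} By Condition \ref{cond:prior}, $\pi_k(\theta_k+u/\sqrt k)$ converges in probability to a positive constant $\pi_*$, uniformly for bounded $u$. With probability tending to one, $\pi_k$ is bounded on a small fixed ball around $\theta_k$. It also has total mass one. Combining these facts with \eqref{eq:d2}--\eqref{eq:d5} gives
$$
\int\{1+\min(|u|,\sqrt k)\}\,\Big|e^{l_k(\theta_k+u/\sqrt k)-l_k(\theta_k)}\pi_k(\theta_k+u/\sqrt k)-\pi_*e^{u^\top S_k-u^\top Iu/2}\Big|\,\diff u=o_p(1),
$$
where the first term inside the modulus is zero off the parameter space. Normalising proves (a). It also shows that $\int\min(1,|\theta-\theta_k|)\,\Psi_k(\diff\theta)=O_p(k^{-1/2})$. Near $\theta_k$, we have $|\nabla_\theta G_\theta(y)|\le C\Lambda'(T)\omega(T)\le C$ whenever $0<G_\theta(y)<1$. Hence $\|G_\theta-G_{\theta_k}\|\le C\min(1,|\theta-\theta_k|)$, and (b) follows from \eqref{eq:best}.

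\emph{Step 5: part (c).} Since $\delta(F^m)\to0$ and $\delta+\delta_0\ge1/2$, Theorem \ref{theo:ineq} shows that (ii) and (iii) are equivalent.

Write $1-p=\Lambda(z)$, so that the true return level is $y_k(z)$. Put $v(z)=v_{\theta_k}(z)$. Uniformly for bounded $z$ and $u$,
\begin{equation}\label{eq:d6}
\sqrt k\,\{\phi_{\theta_k+u/\sqrt k}(y_k(z))-z\}=\sqrt k\,e_k(z)-v(z)^\top u+o(1).
\end{equation}
Define
$$
s(z)^2=v(z)^\top I^{-1}v(z),\qquad
\beta_k(z)=\frac{\sqrt k\,e_k(z)-v(z)^\top I^{-1}b_k}{s(z)}.
$$
On compact sets, $\beta_k$ is bounded and $s$ is bounded away from zero and infinity. The inequality $q_\theta(z)\le y_k(z)$ is equivalent to $\phi_\theta(y_k(z))\ge z$. So (a), \eqref{eq:d2} and \eqref{eq:d6} give
$$
\Psi_k\{q_\theta(z)\le y_k(z)\}=\Phi\big(\beta_k(z)-v(z)^\top I^{-1}N_k/s(z)\big)+o_p(1),
$$
uniformly for bounded $z$, where $\Phi$ is the standard normal distribution function. The credible interval covers $y_k(z)$ if this posterior probability lies in $(\alpha/2,1-\alpha/2)$, and only if it lies in the closure of that interval. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, we obtain
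$$
\Prob\{x_{m,p}\in\mathcal C_{k,\alpha}(p)\}=\Phi(z_\alpha-\beta_k(z))-\Phi(-z_\alpha-\beta_k(z))+o(1),
$$
locally uniformly in $z$. The main term equals $1-\alpha$ when $\beta_k(z)=0$, and it is strictly decreasing in $|\beta_k(z)|$. Therefore (i) holds if and only if $\beta_k\to0$ locally uniformly.

If (ii) holds, then \eqref{eq:best} gives $\sqrt k\,e_k\to0$ locally uniformly. Thus $f_k\to0$ pointwise, and $b_k\to0$ by dominated convergence. Hence (i) holds.

Conversely, suppose that $\beta_k\to0$ locally uniformly, and put $\theta_k'=\theta_k+I^{-1}b_k/\sqrt k$. By \eqref{eq:d6}, $\sqrt k\{\phi_{\theta_k'}(y_k(z))-z\}\to0$ locally uniformly. By \eqref{eq:d1} and the bound on $\nabla_\theta T$, the same quantity is at most $C\omega(z)$ in absolute value on $J_k$. Since $\omega(z)\Lambda'(z)\to0$ as $|z|\to\infty$,
$$
\sup_{z\in J_k}|G_{\theta_k'}(y_k(z))-\Lambda(z)|=o(k^{-1/2}).
$$
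Monotonicity and $\Prob(Z\notin J_k)=o(1/k)$ extend this to all real $z$. For any distribution function $G$ we have $\|H-G\|\le\sup_{0<t<1}|G(H^\leftarrow(t))-t|$. Hence $\delta(F^m)\le\|H-G_{\theta_k'}\|=o(k^{-1/2})$, which is (ii). \qed

\begin{thebibliography}{99}
\small
\bibitem[Balkema and de Haan(1972)]{bh72} Balkema, A. A. and L. de Haan (1972). On R. von Mises' condition for the domain of attraction of $\exp(-e^{-x})$. \emph{Ann. Math. Statist.} 43, 1352--1354.

\bibitem[Belzile and Davison(2026)]{bd26} Belzile, L. R. and A. C. Davison (2026). How long should a block be? arXiv:2605.12760.

\bibitem[Bena\"im and Hirsch(1996)]{bh96} Bena\"im, M. and M. W. Hirsch (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations} 8, 141--176.

\bibitem[B\"ucher and Segers(2017)]{bs17} B\"ucher, A. and J. Segers (2017). On the maximum likelihood estimator for the Generalized Extreme-Value distribution. \emph{Extremes} 20, 839--872.

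\bibitem[Carl et al.(2025)]{cpr25} Carl, D. L., S. A. Padoan and S. Rizzelli (2025). Asymptotic theory for the likelihood-based block maxima method in time series. arXiv:2506.17448.

\bibitem[Cohen(1982)]{co82} Cohen, J. P. (1982). The penultimate form of approximation to normal extremes. \emph{Adv. Appl. Probab.} 14, 324--339.

\bibitem[de Haan and Resnick(1996)]{hr96} de Haan, L. and S. Resnick (1996). Second-order regular variation and rates of convergence in extreme-value theory. \emph{Ann. Probab.} 24, 97--124.

\bibitem[de Haan and Ridder(1979)]{hr79} de Haan, L. and G. Ridder (1979). Stochastic compactness of sample extremes. \emph{Ann. Probab.} 7, 290--303.

\bibitem[Dombry(2015)]{do15} Dombry, C. (2015). Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. \emph{Bernoulli} 21, 420--436.

\bibitem[Dombry and Ferreira(2019)]{df19} Dombry, C. and A. Ferreira (2019). Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli} 25, 1690--1723.

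\bibitem[Doukhan et al.(2015)]{djl15} Doukhan, P., A. Jakubowski and G. Lang (2015). Phantom distribution functions for some stationary sequences. \emph{Extremes} 18, 697--725.

\bibitem[Ferreira and de Haan(2015)]{fh15} Ferreira, A. and L. de Haan (2015). On the block maxima method in extreme value theory: PWM estimators. \emph{Ann. Statist.} 43, 276--298.

\bibitem[Fisher and Tippett(1928)]{ft28} Fisher, R. A. and L. H. C. Tippett (1928). Limiting forms of the frequency distribution of the largest or smallest member of a sample. \emph{Proc. Cambridge Philos. Soc.} 24, 180--190.

\bibitem[Gnedenko(1943)]{gn43} Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.} 44, 423--453.

\bibitem[Gomes and de Haan(1999)]{gh99} Gomes, M. I. and L. de Haan (1999). Approximation by penultimate extreme value distributions. \emph{Extremes} 2, 71--85.

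\bibitem[Green(1976)]{gr76} Green, R. F. (1976). Partial attraction of maxima. \emph{J. Appl. Probab.} 13, 159--163.

\bibitem[Hyers(1941)]{hy41} Hyers, D. H. (1941). On the stability of the linear functional equation. \emph{Proc. Natl. Acad. Sci. USA} 27, 222--224.

\bibitem[Kaufmann(2000)]{ka00} Kaufmann, E. (2000). Penultimate approximations in extreme value theory. \emph{Extremes} 3, 39--55.

\bibitem[Padoan and Rizzelli(2022)]{pr22} Padoan, S. A. and S. Rizzelli (2022). Empirical Bayes inference for the block maxima method. arXiv:2204.04981, version of April 2022.

\bibitem[Prescott and Walden(1980)]{pw80} Prescott, P. and A. T. Walden (1980). Maximum likelihood estimation of the parameters of the generalized extreme-value distribution. \emph{Biometrika} 67, 723--724.

\bibitem[Smith(1987)]{sm87} Smith, R. L. (1987). Approximations in extreme value theory. Technical report, Center for Stochastic Processes, University of North Carolina.

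\bibitem[Wald(1949)]{wa49} Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

\bibitem[Yanushkevichius and Yanushkevichiene(2005)]{yy05} Yanushkevichius, R. and O. Yanushkevichiene (2005). Stability of characterization of Weibull distribution. \emph{Statist. Papers} 46, 459--468.
\end{thebibliography}

\end{document}
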